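# Shortest confidence intervals for AR(p) models with non-i.i.d. innovations: an efficiency bound and a sharp limit to adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Politis constructed valid confidence intervals for an autoregression whose innovations are uncorrelated but dependent and non-stationary. This paper determines how short such an interval can be when the innovation variances may also change over time. It derives an efficiency bound for all estimators. It then constructs an interval that is valid throughout the model, is asymptotically never longer than the Yule–Walker interval, and reaches the bound without knowing the pattern of non-stationarity.

Adaptation has a sharp limit. Let $\alpha>1$ be the decay exponent of the physical dependence measure, and let $\kappa=(2\alpha+1)/(2\alpha+2)$. The oracle variance is attainable simultaneously on any family of processes whose local moments have entropy $o(n^\kappa)$. At entropy of order $n^\kappa$, the entire gain over Yule–Walker can be lost. In particular, adaptation to $K_n$ unknown variance breaks is possible if and only if $K_n=o(n^\kappa)$.

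## 1 Introduction

Consider the AR($p$) model
$$X_t=\sum_{j=1}^p a_jX_{t-j}+\epsilon_t,\qquad \mathbb E\epsilon_t=0,\qquad \mathbb E\epsilon_s\epsilon_t=0\ \text{ for } s\ne t. \tag{1}$$
Zhang and Politis [1] studied (1) for white noise innovations whose higher moments may vary arbitrarily with $t$. They proved a Gaussian approximation for the Yule–Walker estimator and the validity of a second order wild bootstrap. Zhang, Paparoditis and Politis [2] extended this work to simultaneous inference.

Model (1) imposes one restriction for each pair of times, while the Yule–Walker estimator uses only $p$ averages of them. This raises a question:

*How short can an interval be if it must remain valid for dependent, non-stationary innovations? Can that length be reached without knowing how the innovations change over time?*

**Example 1.** Let $X_t=0.7X_{t-1}+\epsilon_t$, and let $e_i$ be i.i.d. standard normal. Table 1 treats the three designs in section 6 of [1]. Its last column is the optimal variance, which is computed in section 4 and attained in section 5. A zero means that a rate faster than $\sqrt n$ is possible.

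*Table 1: Asymptotic variances.*

| Innovations | Yule–Walker | Optimal |
|---|---|---|
| Normal: $\epsilon_i=e_i$ | 0.51 | 0.51 |
| Product normal: $\epsilon_i=e_ie_{i-1}$ | 1.03 | 0.77 |
| Non-stationary: $\epsilon_{2i}=e_i$, $\epsilon_{2i-1}=e_ie_{i-1}$ | 1.54 | 0 |

Earlier answers need more structure. Under strict stationarity, Hansen [3] derived bounds within classes of GMM estimators, and Broze, Francq and Zakoïan [4] showed that additional lags improve on Yule–Walker. Kuersteiner [5] constructed optimal instruments for stationary martingale differences. Xu and Phillips [6] matched generalized least squares for martingale differences scaled by a fixed, piecewise smooth function of $t/n$. Bounds over all estimators were obtained by Chamberlain [7] for i.i.d. data, and recently by Sueishi [8] for finitely many moment restrictions on a stationary mixing series.

This paper assumes neither stationarity nor a martingale property. It has three results.

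1. Under regularity conditions, no valid procedure improves on the best deterministic, time-varying weighting of the restrictions in (1) (theorem 1).
2. This oracle variance can be reached adaptively on every family of entropy $o(n^\kappa)$ (theorem 3). Breaks, trends and unknown periods are covered at once.
3. The condition $o(n^\kappa)$ cannot be weakened to $O(n^\kappa)$. At that order Yule–Walker can be unimprovable, although the oracle is better by an arbitrarily large factor (theorem 4).

To my knowledge, the threshold has not appeared before. It comes from assuming only that the innovations are uncorrelated: for martingale differences, entropy $o(n)$ suffices (remark 3).

Section 2 gives the model, and section 3 gives the key inequality. Sections 4, 5 and 6 contain the three results, and section 7 concludes. Proofs are in the appendices.

## 2 Preliminary

Fix $p\ge1$, $m\ge8$, $\alpha>1$ and $c\in\mathbb R^p\setminus\{0\}$. The target is $\theta=c^Ta$. Put
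$$\kappa=\frac{2\alpha+1}{2\alpha+2},\qquad b_n=n^{1-\kappa}=n^{1/(2\alpha+2)}.$$
We observe $X_{1-p},\dots,X_n$ and write $x_t=(X_{t-1},\dots,X_{t-p})^T$.

Following Wu [9] and [1], let $e_t$, $t\in\mathbb Z$, be independent *inputs* with values in Polish spaces, and let $\mathcal F_t=\sigma(e_s:s\le t)$. For a function $\xi$ of the inputs, $\xi^{(s)}$ is obtained by replacing $e_s$ with an independent copy. Write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm. All distributions may depend on $n$.

**Assumptions.** The class $\mathcal P_n(\Lambda)$ consists of the laws with the following properties.

1. $X_t$ is $\mathcal F_t$-measurable and $\mathbb EX_t=0$.
2. $\|X_t\|_m\le\Lambda$, and $\sum_{j\ge k}\max_t\|X_t-X_t^{(t-j)}\|_m\le\Lambda(1+k)^{-\alpha}$ for all $k\ge0$.
3. The polynomial $1-\sum_ja_jz^j$ has no zero in $|z|\le1+1/\Lambda$. For $1\le t\le n$, the innovation $\epsilon_t=X_t-a^Tx_t$ satisfies $\mathbb E\epsilon_t^2\ge1/\Lambda$ and $\mathbb E\epsilon_tX_s=0$ for $1-p\le s<t$.

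Every process in [1] lies in such a class, by lemma 3 there. Here $\mathbb E\epsilon_t^2$ may also depend on $t$.

Call $(P_n)$ *admissible* if $P_n\in\mathcal P_n(\Lambda)$ for some $\Lambda$ and all large $n$. Fix a level $1-\tau\in(0,1)$ and put $q_\tau=\Phi^{-1}(1-\tau/2)$. An interval is *honest* if its coverage has limit inferior at least $1-\tau$ along every admissible sequence. It has *length at most $\ell$ on* families $\mathcal Q_n$ if
$$\inf_{P\in\mathcal Q_n}P(\sqrt n\times\text{length}\le\ell)\to1 .$$

**The oracle variance.** Let $\hat\Gamma=n^{-1}\sum_{t=1}^nx_tx_t^T$, $\Gamma_n=\mathbb E\hat\Gamma$ and $\hat a=\hat\Gamma^{-1}n^{-1}\sum_{t=1}^nx_tX_t$. This is the Yule–Walker estimator up to $O_p(1/n)$. The asymptotic variance of $c^T\hat a$ is
$$V_n^{YW}=\operatorname{Var}\Big(n^{-1/2}\sum_tc^T\Gamma_n^{-1}x_t\epsilon_t\Big).$$

For $d\ge p$, let $z_t=(1,X_{t-1},\dots,X_{t-d})^T$, with unobserved entries set to zero, and let $Y_t=z_t\epsilon_t$. Let $\mathcal W_{n,d}$ be the set of deterministic sequences $w=(w_1,\dots,w_n)$ with $w_t\in[-d,d]^{d+1}$. Define
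$$\hat\theta(w)=c^T\hat a+\frac1n\sum_tw_t^Tz_t(X_t-\hat a^Tx_t),\qquad \hat J(w)=\frac1n\sum_tx_tz_t^Tw_t .$$
Then
$$\hat\theta(w)-\theta=\frac1n\sum_tw_t^TY_t+(c-\hat J(w))^T(\hat a-a). \tag{2}$$
Put $J_n(w)=\mathbb E\hat J(w)$ and $Q_n(w)=\operatorname{Var}(n^{-1/2}\sum_tw_t^TY_t)$. If $J_n(w)=c$, the asymptotic variance of $\hat\theta(w)$ is $Q_n(w)$. The *oracle variance* $V$ of $(P_n)$ is given by
$$V_{n,d}=\min\{Q_n(w):w\in\mathcal W_{n,d},\ J_n(w)=c\},\qquad V=\lim_{d\to\infty}\limsup_{n\to\infty}V_{n,d}. \tag{3}$$
The limit exists because $V_{n,d}$ decreases in $d$.

**Entropy.** Let $\mu_{t,k}(P)$ list all moments of order at most four of $(X_{t-k},\dots,X_t)$, again with unobserved entries set to zero. Consider the pseudometric
$$|a(P)-a(P')|+\frac1n\sum_{t=1}^n|\mu_{t,k}(P)-\mu_{t,k}(P')|. \tag{4}$$
For $\mathcal Q_n\subset\mathcal P_n(\Lambda)$, let $H_n(k)$ be the logarithm of the least number of balls of radius $1/k$, centered in $\mathcal Q_n$, that cover $\mathcal Q_n$.

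**Example 2.** Let $K_n\ge1$. Suppose every $P\in\mathcal Q_n$ has some $q\le K_n$ for which
$$\sum_{t=q+1}^n|\mu_{t,k}-\mu_{t-q,k}|\le C_kK_n\quad\text{for all }k.$$
This allows $K_n$ breaks at unknown times, smooth trends, and an unknown period of at most $K_n$ with a drifting profile. Then $H_n(k)=O(K_n)$ for each $k$.

To see this, take a small $\iota>0$ and cut each residue class modulo $q$ into runs of $\lceil\iota n/K_n\rceil$ terms. There are at most $K_n/\iota+q$ runs. Freezing $\mu_{t,k}$ on each run costs at most $C_k\iota$ in (4). It remains to record $q$ and to round $a$ and the frozen values.

## 3 A consequence of assumption 2

Weights estimated from the past bias (2), because $\mathbb E(Y_t|\mathcal F_{t-1})$ need not vanish. The following lemma controls this effect for weights that use only the distant past and depend little on any single input.

**Lemma 1.** *Let $T$ be an interval of integers and $L\ge1$. For $t\in T$, let $Y_t$ be a centered $\mathcal F_t$-measurable vector with $\|Y_t-Y_t^{(t-j)}\|_4\le\delta_j$, where $\sum_{j\ge k}\delta_j\le C_0(1+k)^{-\alpha}$. Let $w_t$ be $\mathcal F_{t-L}$-measurable with $|w_t|\le C_0$. Put $\eta_t=w_t^T(Y_t-\mathbb E(Y_t|\mathcal F_{t-L}))$. Then, with $C=C(C_0,\alpha)$:*

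1. *$\mathbb E\eta_t=0$ and $\|\sum_{t\in T}\eta_t\|_4\le C|T|^{1/2}$. Also $|\mathbb E\eta_t\eta_u|\le\gamma_{|t-u|}$, where $\sum_{l\ge k}\gamma_l\le C(1+k)^{-\alpha}$.*
2. *If $\|w_t-w_t^{(s)}\|_4\le\lambda$ for all $s,t$, then*
$$\Big\|\sum_{t\in T}(w_t^TY_t-\eta_t)\Big\|_2\le C\Big(|T|\lambda L^{-\alpha}+|T|^{1/2}\big(L^{-\alpha}+\lambda^{1/2}\big)\Big). \tag{5}$$

**Remark 1.** The product $\lambda L^{-\alpha}$ explains the exponent $\kappa$. A learner with sensitivity $\lambda$ can tolerate a delay $L\ll1/\lambda$ and can search a family of entropy $o(\lambda n)$. Validity requires $n\lambda L^{-\alpha}=o(\sqrt n)$. These conditions meet at $\lambda=1/b_n$.

## 4 The efficiency bound

Put $Z_{t,0}=\epsilon_t$ and $D_{t,0}=0$. For $k\ge1$, put $Z_{t,k}=\epsilon_t\epsilon_{t-k}$ and $D_{t,k}=\mathbb Ex_t\epsilon_{t-k}$. The following assumptions concern the process at which the bound is evaluated, and are used only in this section.

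**Additional assumptions**

4. The process extends to a causal solution $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ of (1) on $\mathbb Z$, with $\epsilon_t$ measurable with respect to $\mathcal F_t$ and $\mathbb E\epsilon_t^2\ge1/\Lambda$. For all $q,\beta$, uniformly in $t$ and $n$, we have $\|\epsilon_t\|_q\le C_q$ and $\|\epsilon_t-\epsilon_t^{(t-j)}\|_q\le C_{q,\beta}(1+j)^{-\beta}$.
5. The generalized least squares equations
$$\sum_{u\in\mathbb Z}\sum_{l\ge0}\mathbb E(Z_{t,k}Z_{u,l})\,W_{u,l}=D_{t,k},\qquad t\in\mathbb Z,\ k\ge0, \tag{6}$$
have a solution $W_{t,k}\in\mathbb R^p$ that is bounded uniformly in $t,k,n$.

**Lemma 2.** *Suppose assumptions 1 to 4. Assumption 5 holds if the covariance matrix of $(Z_{t,k})$ is bounded below by a fixed positive multiple of the identity. Under assumption 5, $|W_{t,k}|\le C_\beta(1+k)^{-\beta}$ for every $\beta$.*

Define $U_t=\sum_{k\ge0}W_{t,k}Z_{t,k}$, $\Delta_n=n^{-1/2}\sum_{t=1}^nU_t$ and $I_n=\operatorname{Var}(\Delta_n)$.

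**Theorem 1.** *Let $(P_n)$ be admissible and satisfy assumptions 4 and 5. Then $V=\limsup_nc^TI_n^{-1}c>0$, and:*

1. *An honest interval with length at most $\ell$ on $\{P_n\}$ must have $\ell\ge2q_\tau\sqrt V$.*
2. *There are admissible sequences $(P_{n,h})$, $h\in\mathbb R^p$, with coefficients $a+h/\sqrt n$, such that for every estimator $T_n$ and every $x>0$,*
$$\sup_{F\text{ finite}}\limsup_n\max_{h\in F}P_{n,h}\big(\sqrt n|T_n-\theta(P_{n,h})|>x\big)\ge2-2\Phi(x/\sqrt V).$$

The alternatives in [8] satisfy finitely many restrictions. Those constructed here must satisfy about $n^2/2$ restrictions exactly, and must obey assumption 2 uniformly in $n$.

**Remark 2.** If $\mathbb E\epsilon_t^2$ and $\sum_u\mathbb E\epsilon_t^2U_u$ do not depend on $t$, the proof gives alternatives with constant innovation variance. The bound then holds even when constant variance is assumed.

**Example 1 (continued).** Write $\rho=0.7$, so that $D_{t,k}=\rho^{k-1}$ for $k\ge1$. In the first two designs the $Z_{t,k}$ are orthogonal. Their variances equal 1, except that $\operatorname{Var}Z_{t,1}=3$ in the second design. Hence $V=1-\rho^2$ and $V=3(1-\rho^2)/(1+2\rho^2)$, respectively.

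In the third design, $\epsilon_{2i}\epsilon_{2i-2}-\epsilon_{2i-1}=0$ identically. Take $w_{2i}^Tz_{2i}=2\epsilon_{2i-2}/\rho$ and $w_{2i-1}^Tz_{2i-1}=-2/\rho$. Then $J_n(w)\to1$ and $Q_n(w)\to0$, so $V=0$ directly from (3).

## 5 Adaptive confidence interval

**Algorithm 1: delayed exponential weights**

**Input:** integers $d\ge p$ and $r\ge4^p$, a finite nonempty dictionary $\mathcal D\subset\mathcal W_{n,d}$, and $H=\max(1,\log|\mathcal D|)$.

1. Set
$$L=\lceil b_n\rceil,\qquad N=\big\lceil\min\{\log n,(n^\kappa/H)^{1/3}\}\big\rceil,\qquad\lambda=\frac1{Nb_n}.$$
Discard fewer than $Nr$ final observations so that $n=NMr$. Split the sample into $N$ consecutive segments $T_1,\dots,T_N$, each made of $M$ blocks of length $r$.

2. Let a bar denote clipping each observation to $[-r,r]$, and let $\mathcal G=(r^{-1}\mathbb Z)^p\cap[-\sqrt r,\sqrt r]^p$. For each $g=(\tilde a,h)\in\mathcal G^2$, define the loss on block $i$ by
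$$f_i(w)=\frac1r\Big(\sum_{t\in i}w_t^T\bar z_t(\bar X_t-\tilde a^T\bar x_t)\Big)^2-\frac2r\sum_{t\in i}h^T\bar x_t\bar z_t^Tw_t .$$

3. For $t$ in block $i$, put
$$\hat w_t^g=\sum_{w\in\mathcal D}\pi_i(w)w_t,\qquad\pi_i(w)\propto\exp\Big(-\lambda\sum_{i'<i-L}f_{i'}(w)\Big),$$
where $i'$ runs only over blocks in the same segment. Add an index $g=0$ with $\hat w^0=0$.

4. For each segment, form the vector $\hat\phi_\nu$ with entries
$$\hat\phi_\nu^g=|T_\nu|^{-1/2}\sum_{t\in T_\nu}\Big((\hat w_t^g)^Tz_t+(c-\hat J(\hat w^g))^T\hat\Gamma^{-1}x_t\Big)(X_t-\hat a^Tx_t).$$
Put $\hat\Omega=N^{-1}\sum_\nu\hat\phi_\nu\hat\phi_\nu^T$.

5. Let $\hat\omega$ minimize $\omega^T\hat\Omega\omega$ over probability vectors, and let $\hat V$ be the minimum. Report
$$\hat\theta=\sum_g\hat\omega_g\hat\theta(\hat w^g)\qquad\text{and the interval}\qquad\hat\theta\pm q_\tau\sqrt{(\hat V+1/r)/n}.$$

The matrix $\hat\Omega$ is the covariance of a linearized wild bootstrap, in the spirit of [1], with one multiplier per segment. Exponential weights and their regret bound are classical [10], and their stability underlies the exponential mechanism of McSherry and Talwar [11]. Agarwal and Duchi [12] used stable online learners to obtain risk bounds for dependent data. Chen, Syrgkanis and Austern [13] used stability in place of sample splitting for i.i.d. data.

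**Theorem 2.** *Fix $d$ and $r$, and suppose $H=o(n^\kappa)$. Along every admissible sequence there are bounded numbers $v_n$ such that:*

1. *$\hat V-v_n\to_p0$, and the Lévy distance between the law of $\sqrt n(\hat\theta-\theta)$ and $N(0,v_n)$ tends to zero. The interval is honest.*
2. *$v_n\le V_n^{YW}+o(1)$.*
3. *$v_n\le\min\{Q_n(w):w\in\mathcal D,\ |J_n(w)-c|\le1/r\}+Cr^{-1/2}+o(1)$, where $C$ depends only on $d,\Lambda,p,c,\alpha$.*

**Theorem 3.** *Let $\mathcal Q_n\subset\mathcal P_n(\Lambda_0)$ satisfy $H_n(k)=o(n^\kappa)$ for every $k$. There are dictionaries and sequences $d,r\to\infty$ for which parts 1 and 2 of theorem 2 hold along every admissible sequence, and*
$$\limsup_nv_n\le V\qquad\text{along every sequence }P_n\in\mathcal Q_n .$$

Thus validity does not require $P_n\in\mathcal Q_n$. When $P_n\in\mathcal Q_n$ and assumptions 4 and 5 hold, theorem 1 shows that the resulting length $2q_\tau\sqrt V$ is the shortest possible. Since $\kappa>3/4$, example 2 with $K_n=O(n^{3/4})$ is covered for every $\alpha>1$.

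**Remark 3.** Suppose validity is required only when $\mathbb E(\epsilon_t|\mathcal F_{t-1})=0$. Then the left side of (5) vanishes with $L=1$. The same proof needs only $N\to\infty$, $N\le1+\log n$, $N\lambda\to0$ and $NH/(\lambda n)\to0$. These can be arranged whenever $H=o(n)$.

## 6 Sharpness of the threshold

Let $p=c=1$ and $S>0$. Let $\mathcal H_n(K)$ consist of the laws of $X_t=\sigma_te_t$, $0\le t\le n$, where the $e_t$ are i.i.d. standard normal and the deterministic sequence $\sigma_t\in[1,e^S]$ changes value at most $K$ times.

**Theorem 4.** *Every sequence $P_n\in\mathcal H_n(K_n)$ has oracle variance $V\le1$. Moreover:*

1. *If $K_n=o(n^\kappa)$, some honest interval has length at most $\ell$ on $\mathcal H_n(K_n)$ for every $\ell>2q_\tau$.*
2. *If $\limsup_nK_n/n^\kappa>0$, every honest interval with length at most $\ell$ on $\mathcal H_n(K_n)$ has*
$$\ell\ge2q_\tau\sqrt{S\coth S}.$$

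The proof of part 2 uses equal regimes of length proportional to $b_n$, with $\log\sigma$ drawn independently and uniformly from $[0,S]$ in each regime. It needs the length bound only in probability over this draw. For these patterns $V_n^{YW}\to S\coth S$ in probability. So the Yule–Walker length is optimal, although the oracle variance is smaller by the unbounded factor $S\coth S$.

The break times here are known, and the variance in each regime can be estimated consistently. The obstruction is that the model permits a slight dependence between $\epsilon_t\epsilon_{t-1}$ and the squared innovations in the same regime. This dependence biases any weighting based on the estimated variances.

## 7 Conclusion

For autoregressions with uncorrelated, dependent and non-stationary innovations, the best deterministic weighting gives the efficiency bound. Its variance can be reached without loss of validity when the non-stationarity has entropy $o(n^{(2\alpha+1)/(2\alpha+2)})$, and this order is exact.

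The results are asymptotic. The dictionary can be very large, and $d,r$ grow at rates supplied by a diagonal argument, so no claim is made about computation or small samples. Theorem 4 uses time-varying variances. Whether the threshold stays sharp when constant variance is assumed is not settled here.

## References

[1] Y. Zhang and D. N. Politis. Statistical inference on AR(p) models with non-i.i.d. innovations. arXiv:2110.14067v1, 2021.

[2] Y. Zhang, E. Paparoditis and D. N. Politis. Simultaneous statistical inference for second order parameters of time series under weak conditions. *Ann. Statist.* 52, 2024.

[3] L. P. Hansen. A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *J. Econometrics* 30, 1985.

[4] L. Broze, C. Francq and J.-M. Zakoïan. Non-redundancy of high order moment conditions for efficient GMM estimation of weak AR processes. *Econom. Lett.* 71, 2001.

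[5] G. M. Kuersteiner. Efficient IV estimation for autoregressive models with conditional heteroskedasticity. *Econometric Theory* 18, 2002.

[6] K.-L. Xu and P. C. B. Phillips. Adaptive estimation of autoregressive models with time-varying variances. *J. Econometrics* 142, 2008.

[7] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 1987.

[8] N. Sueishi. Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007, 2026.

[9] W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[10] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[12] A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59, 2013.

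[13] Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. *NeurIPS*, 2022.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

[16] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1969.

[17] P. J. Bickel and C. A. J. Klaassen. Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* 7, 1986.

## A Preliminary

Auxiliary notation in appendices B to E is local to each appendix. A quantity is *negligible* if it is $O(n^{-\beta})$ for every $\beta$.

Let $\mathbb E_s$ integrate out $e_s$ alone. Put $\nabla_s=1-\mathbb E_s$ and $\Pi_s=\mathbb E(\cdot|\mathcal F_s)-\mathbb E(\cdot|\mathcal F_{s-1})$. These are commuting orthogonal projections in $L^2$, and
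$$\|\Pi_s\xi\|_q\le\|\nabla_s\xi\|_q\le\|\xi-\xi^{(s)}\|_q\le2\|\nabla_s\xi\|_q .$$
Conditioning on a set of inputs does not increase $\|\xi-\xi^{(s)}\|_q$. By telescoping, resampling all inputs up to time $t-k$ changes $X_t$ by at most $\Lambda(1+k)^{-\alpha}$ in $L^m$. By Hölder's inequality, $Y_t$ and $x_tz_t^T$ satisfy the dependence bound of assumption 2 in $L^4$.

The matrices $\Gamma_n$ are uniformly positive definite for large $n$. Indeed, for $t>p$, the variable $h^Tx_t$ equals $\sum_{k=1}^p(\sum_{j\le k}h_j\psi_{k-j})\epsilon_{t-k}$ plus a combination of earlier observations. These terms are orthogonal. Since $\psi_0=1$, the triangular map from $h$ to the displayed coefficients has a bounded inverse.

**Lemma 3.** *Let the laws $P_{n,u}$, $u\in\mathbb R$, have targets $\theta_n+u/\sqrt n$. Suppose that, under $P_{n,0}$,*
$$\log\frac{dP_{n,u}}{dP_{n,0}}=uG_n-\frac{u^2}{2v}+o_p(1),\qquad G_n\Rightarrow N(0,1/v).$$
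*Then every estimator $T_n$ satisfies, for $x>0$,*
$$\sup_{F\text{ finite}}\liminf_n\max_{u\in F}P_{n,u}\big(|\sqrt n(T_n-\theta_n)-u|>x\big)\ge2-2\Phi(x/\sqrt v). \tag{7}$$
*If an interval has asymptotic coverage at least $1-\tau$ for every $u$, and length at most $\ell$ on $\{P_{n,0}\}$, then $\ell\ge2q_\tau\sqrt v$.*

*Proof.* Inequality (7) is the local asymptotic minimax theorem [14, theorem 3.11.5] for the loss $1\{|\cdot|>x\}$. By contiguity, the length bound holds under each $P_{n,u}$. Apply (7) to the midpoint of the interval with $x=\ell/2$. ∎

## B Proof of the lemma in section 3

*Proof of lemma 1.* We have $\eta_t=\sum_{j<L}w_t^T\Pi_{t-j}Y_t$. For fixed $j<L$, these summands are martingale differences in $t$ with $L^4$ norm at most $C\delta_j$. Burkholder's inequality gives the moment bound. Orthogonality gives the covariance bound with $\gamma_l=C\sum_j\delta_j\delta_{j+l}$.

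For part 2, write $w_t^TY_t-\eta_t=\sum_{j\ge L}w_t^T\Pi_{t-j}Y_t$. Fix $j\ge L$. For $s+j\in T$, put
$$m_s=\Pi_sY_{s+j},\qquad u_s=(\mathbb E_sw_{s+j})^Tm_s .$$
Hölder's inequality gives
$$\Big\|\sum_s(w_{s+j}^Tm_s-u_s)\Big\|_2\le|T|\lambda\delta_j. \tag{8}$$
Since $\mathbb E_su_s=0$, we have a discrete form of the Skorokhod isometry:
$$\mathbb Eu_su_{s'}=\mathbb E(\nabla_su_s)(\nabla_{s'}u_{s'})=\mathbb E(\nabla_{s'}u_s)(\nabla_su_{s'}).$$
Let $s<s'$. Then $m_s$ does not depend on $e_{s'}$, so $\|\nabla_{s'}u_s\|_2\le\lambda\delta_j$. Resampling $e_s$ in the two factors of $u_{s'}$ gives $\|\nabla_su_{s'}\|_2\le C(\lambda\delta_j+\delta_{j+s'-s})$. Therefore
$$\mathbb E\Big(\sum_su_s\Big)^2\le C\big(|T|\delta_j^2+|T|^2\lambda^2\delta_j^2+|T|\lambda\delta_jj^{-\alpha}\big).$$
Take square roots, add (8), and sum over $j\ge L$. This proves (5), because $\sum_j(\delta_jj^{-\alpha})^{1/2}\le C$ by Cauchy–Schwarz and $\alpha>1$. ∎

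## C Proofs of the results in section 4

*Proof of lemma 2.* Let $\Sigma$ be the covariance matrix of $(Z_{t,k})$. It is the sum of a diagonal matrix, whose entries are bounded and at least $\min(\Lambda^{-1},\Lambda^{-2})$, and a matrix of third and fourth cumulants of $\epsilon$.

The cumulant at position $((t,k),(u,l))$ is $O((1+k+l+|t-u|)^{-\beta})$ for every $\beta$. To see this, split its time indices at their largest gap. Replace the later variables by their conditional expectations given the inputs after the start of that gap. The cumulant then vanishes by independence, and assumption 4 bounds the error. Since $D_{t,k}$ decays geometrically in $k$, equation (6) now gives the decay of any bounded solution.

For existence, use the commutator argument of [15]. Let $F$ multiply coordinate $(u,l)$ by $\min(|u-t|,R)$. Schur's test bounds $\Sigma F-F\Sigma$ uniformly in $t$ and $R$. Hence $F\Sigma^{-1}-\Sigma^{-1}F=\Sigma^{-1}(\Sigma F-F\Sigma)\Sigma^{-1}$ is uniformly bounded. Apply it to the unit vector at $(t,k)$ and let $R\to\infty$ to get
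$$\sum_{u,l}(1+|u-t|)^2\big|(\Sigma^{-1})_{(t,k),(u,l)}\big|^2\le C.$$
Also $\sum_{u,l}(1+|u-t|)^{-2}|D_{u,l}|^2\le C$. By Cauchy–Schwarz, $W=\Sigma^{-1}D$ converges absolutely and is a bounded solution. ∎

*Proof of theorem 1.*

**Step 1: the information.** By lemma 2, $U_t$ satisfies the moment and dependence bounds of assumption 4. Equation (6) and the expansion $X_s=\sum_j\psi_j\epsilon_{s-j}$ give
$$\sum_{u\in\mathbb Z}\mathbb EU_uX_t=0,\qquad\sum_{u\in\mathbb Z}\mathbb EU_u\epsilon_tX_s=\mathbb Ex_tX_s\quad(s<t). \tag{9}$$
Thus, uniformly on $\mathcal W_{n,d}$ for fixed $d$,
$$\operatorname{Cov}\Big(\Delta_n,n^{-1/2}\sum_tw_t^TY_t\Big)=J_n(w)+o(1). \tag{10}$$
Take $w_t^Tz_t=h^Tx_t$ with $|h|=1$. Cauchy–Schwarz gives $(h^T\Gamma_nh)^2\le Ch^TI_nh+o(1)$. So $I_n$, which is bounded, has a bounded inverse.

Now take $h=I_n^{-1}c$. Cauchy–Schwarz in (10) gives $V_{n,d}\ge c^TI_n^{-1}c-o(1)$. Conversely, choose $w_t=0$ for $t\le d$, and otherwise
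$$w_t^Tz_t=h^T\Big(W_{t,0}+\sum_{k=1}^{d-p}W_{t,k}\epsilon_{t-k}\Big).$$
These weights are bounded uniformly in $d$. As $n\to\infty$ and then $d\to\infty$, we have $n^{-1/2}\sum_tw_t^TY_t-h^T\Delta_n\to0$ in $L^2$. Hence $Q_n(w)-c^TI_n^{-1}c\to0$ and $J_n(w)\to c$. Adding $(c-J_n(w))^T\Gamma_n^{-1}x_t$ to $w_t^Tz_t$ makes the constraint exact. This proves the formula for $V$.

**Step 2: tilting the inputs.** Fix $h\in\mathbb R^p$. Let $B=\lfloor n^\iota\rfloor$, where $\iota=1/(16m(4\alpha+17))$. Use the martingale approximation [16] given by $M_s=\sum_{t\ge s}\Pi_sU_t$. Rapid decay of dependence gives $\|\sum_{t=1}^n(U_t-M_t)\|_2=O(1)$.

Condition $M_s$ on $e_{s-B},\dots,e_s$, clip its coordinates to $[-B,B]$, and apply $\nabla_s$. The result $\tilde M_s$ differs negligibly from $M_s$ in every $L^q$. For $-B-p\le s\le n$, put
$$y_s=h^T\tilde M_s/\sqrt n,\qquad\mathcal L_s=\prod_{u=-B-p}^s(1+y_u).$$
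Then $\mathbb E_sy_s=0$ and $|y_s|\le\varkappa:=CB/\sqrt n$. So $\mathcal L_n$ is the density of a law $\tilde P$ for the inputs.

The $\tilde M_s$ are $B$-dependent, so $n^{-1}\sum_s\tilde M_s\tilde M_s^T-I_n\to_p0$. Taylor expansion and the martingale central limit theorem give
$$\log\mathcal L_n=h^T\Delta_n-\tfrac12h^TI_nh+o_p(1),\qquad I_n^{-1/2}\Delta_n\Rightarrow N(0,\mathrm{Id}). \tag{11}$$

We also have $\mathbb E\mathcal L_s^2\le C$. Indeed, $(1+y)^4\le(1+4y)e^{Cy^2}$ for small $y$, and $\prod_u(1+4y_u)$ has mean one. Apply Cauchy–Schwarz, and then Hölder's inequality over residue classes modulo $B+1$. Since $B\varkappa^2\to0$,
$$(\mathbb E\mathcal L_s^2)^2\le\mathbb Ee^{C\sum_uy_u^2}\le\prod_u\big(\mathbb Ee^{C(B+1)y_u^2}\big)^{1/(B+1)}\le e^{2C\sum_u\mathbb Ey_u^2}\le C'.$$

**Step 3: moments under the tilt.** Let $\xi$ be one observation or a product of two. We claim that
$$\tilde{\mathbb E}\xi=\mathbb E\xi+n^{-1/2}\sum_{u\in\mathbb Z}\mathbb E\xi h^TU_u+O(B^4/n). \tag{12}$$
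Replace each factor by its conditional expectation given its last $B+1$ inputs. The error is negligible under both laws. The resulting $\xi'$ depends on a set $A$ of $O(B)$ inputs. Expand
$$\mathcal L_n=1+\sum_sy_s+\sum_{s'<s}y_sy_{s'}\mathcal L_{s'-1}.$$
Integrating out $e_s$ or $e_{s'}$ shows that $\mathbb E\xi'y_sy_{s'}\mathcal L_{s'-1}=0$ unless $s\in A$ and $s'\in A\cup[s-B,s]$. There are $O(B^2)$ remaining terms, each of size $O(\varkappa^2)$. Up to a negligible error, the linear term is $n^{-1/2}\sum_{s\in\mathbb Z}\mathbb E\xi h^TM_s$. Rearranging this absolutely convergent series proves (12).

Put $\zeta_t=X_t$ for $t\le0$, and $\zeta_t=X_t-(a+h/\sqrt n)^Tx_t$ for $t\ge1$. By (9) and (12), the terms of order $n^{-1/2}$ cancel, so
$$\tilde{\mathbb E}\zeta_t=O(B^4/n),\qquad R_{st}:=-\widetilde{\operatorname{Cov}}(\zeta_s,\zeta_t)=O(B^4/n)\quad(s<t,\ t\ge1). \tag{13}$$

**Step 4: dependence under the tilt.** Generate a sequence $\tilde e$ with law $\tilde P$ as follows. At each tilted time $s$, toss a coin with success probability $\varkappa$. On failure, set $\tilde e_s=e_s$. On success, use an auxiliary uniform variable to draw $\tilde e_s$ from the density
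$$1+y_s(\tilde e_{s-B},\dots,\tilde e_{s-1},\cdot)/\varkappa$$
with respect to the law of $e_s$. At all other times set $\tilde e_s=e_s$. Include the coin and the uniform variable in input $s$. The resulting process $\tilde X$ is a causal function of independent inputs.

Resample input $t-j$, where $j\ge1$. A discrepancy in $\tilde e$ can reach $[t-j/2,t]$ only through a chain of at least $k=\lceil j/(2B)\rceil$ successes with gaps at most $B$. This has probability at most $(B\varkappa)^k\le n^{-k/4}$. Approximate $X_t$ by its conditional expectation, under the original law, given the inputs in that window. The bound $\mathbb E\mathcal L_n^2\le C$ and Hölder's inequality give
$$\|\tilde X_t-\tilde X_t^{(t-j)}\|_m\le C_\beta j^{-\beta}+Cn^{-k/(8m)}. \tag{14}$$
As $j\le2Bk$ and $B^{\alpha+1}\le n^{1/(16m)}$, this is $O(j^{-\alpha-1})$. So $\tilde X$ satisfies assumption 2.

For $j\ge B^2$, the bound (14) decays faster than every power of $j$. The same then holds for $R_{st}$ as a function of $t-s\ge2B^2$. Combining this with (13),
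$$|R_{st}|\le Cn^{-1}B^{4\alpha+16}(t-s)^{-2\alpha-6}. \tag{15}$$

**Step 5: making the restrictions exact.** For each pair in (13), put $l=t-s$. Take an independent symmetric shock $\omega_{st}$ that has absolute value $(nBl^2|R_{st}|)^{1/2}$ with probability $1/(nBl^2)$, and is zero otherwise. Add $\omega_{st}$ to $\zeta_s$ and $\operatorname{sign}(R_{st})\omega_{st}$ to $\zeta_t$. This cancels their covariance and changes no other covariance between distinct times.

To each $\zeta_t$ also add an independent shock that equals $-nB\,\tilde{\mathbb E}\zeta_t$ with probability $1/(nB)$, and is zero otherwise. This cancels the mean. Rebuild the observations from the modified $\zeta$ by the recursion with coefficients $a+h/\sqrt n$, and call their law $P_{n,h}$.

Include $\omega_{st}$ in input $s$, and the mean shock in input $t$. By (15) and the choice of $B$, we have $\|\omega_{st}\|_m\le Cl^{-\alpha-2}$, and the mean shocks are bounded in $L^m$. The recursion is uniformly stable, so assumption 2 is preserved. Assumptions 1 and 3 now hold exactly, with a larger constant $\Lambda$. Thus $(P_{n,h})$ is admissible.

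The probability that any shock occurs is $O(1/B)$. So $P_{n,h}$ is within $o(1)$ in total variation of the law of the observations under $\tilde P$.

In the setting of remark 2, (12) and (15) show that the innovation variances differ by $O(B^{4\alpha+16}/n)$. One more symmetric shock at each time, with probability $1/(nB)$, equalizes them under the same bounds.

Finally, take a subsequence on which $I_n\to I$ and $c^TI^{-1}c=V$. Apply lemma 3 to (11) with $h=uI^{-1}c/V$. Both assertions follow. ∎

## D Proofs of the theorems in section 5

*Proof of theorem 2.* Constants $C$ do not depend on $r$, whereas $C_r$ may. Discarding observations changes $Q_n$ and $J_n$ by $o(1)$ uniformly. The tuning parameters satisfy
$$N\to\infty,\qquad\lambda L\to0,\qquad\sqrt n\,\lambda L^{-\alpha}\to0,\qquad\frac{NH}{\lambda n}\to0. \tag{16}$$

**Step 1: stability and regret.** Fix $g$ and omit it from the notation. The losses are convex in $w$, bounded by $C_r$, and $C_r$-Lipschitz in the observations, uniformly in $w$.

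If the cumulative loss is perturbed in a direction $f$, the derivative of $\hat w_t$ is $-\lambda\operatorname{Cov}_{\pi_i}(w_t,f(w))$. Hence, for two data sets $X,X'$ and $t\in T_\nu$,
$$|\hat w_t(X)-\hat w_t(X')|\le C_r\lambda\sum_{\min T_\nu-d\le u\le t}|X_u-X_u'|. \tag{17}$$
So $\|\hat w_t-\hat w_t^{(s)}\|_4\le C_r\lambda$. Also $\hat w_t$ is $\mathcal F_{t-L}$-measurable, so lemma 1 applies.

Within a segment, let $\pi_i'$ be the exponential weights without delay, and let $\mathcal Z_i$ be their normalizing constant. Hoeffding's lemma gives
$$\log(\mathcal Z_{i+1}/\mathcal Z_i)\le-\lambda\sum_w\pi_i'(w)f_i(w)+C_r\lambda^2.$$
Sum over $i$, using $\mathcal Z_1=|\mathcal D|$ and $\mathcal Z_{M+1}\ge\exp(-\lambda\sum_if_i(w))$. We have $|\log(\pi_i/\pi_i')|\le C_r\lambda L$. By convexity, after averaging over segments, every $w\in\mathcal D$ satisfies
$$\frac1{NM}\sum_i\big(f_i(\hat w)-f_i(w)\big)\le\frac H{\lambda M}+C_r\lambda L=o(1). \tag{18}$$

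**Step 2: independent segments.** For a variable attached to the segment $T=T_\nu$, let $\flat$ denote conditional expectation given the inputs in $T$. Resample all inputs before $T$. Since $\sum_kk^{-\alpha}<\infty$, (17) and appendix A give
$$\|\hat w_t-\hat w_t^\flat\|_4\le C_r\lambda,\qquad\sum_{t\in T}\Big(\|Y_t-Y_t^\flat\|_4+\|x_tz_t^T-(x_tz_t^T)^\flat\|_4\Big)\le C. \tag{19}$$
Define
$$S_\nu=|T|^{-1/2}\sum_{t\in T}(\hat w_t^\flat)^T\big(Y_t^\flat-\mathbb E(Y_t^\flat|\mathcal F_{t-L})\big).$$
The $S_\nu$ are independent. By lemma 1 they are centered and bounded by $C$ in $L^4$.

In $|T|^{-1/2}\sum_t\eta_t$, replacing $\hat w_t$ by $\hat w_t^\flat$ costs at most $C_r\lambda$ in $L^2$, by the martingale decomposition in appendix B. Then replacing $Y_t$ by $Y_t^\flat$ costs $C|T|^{-1/2}$. With (5) and (16), this gives, uniformly in $\nu$,
$$\Big\||T|^{-1/2}\sum_{t\in T}\hat w_t^TY_t-S_\nu\Big\|_2=o(N^{-1/2}). \tag{20}$$
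The same construction with constant weights gives vectors $R_\nu$ approximating $|T|^{-1/2}\sum_{t\in T}x_t\epsilon_t$.

By (19), $\hat J(\hat w)$ is within $o(1)$ in $L^2$ of an average of $N$ independent terms with bounded variance. So $\hat J(\hat w^g)-j_g\to_p0$, where $j_g=\mathbb E\hat J(\hat w^g)$. Likewise $\hat\Gamma-\Gamma_n\to_p0$.

**Step 3: Gaussian approximation.** Put $\phi_\nu^g=S_\nu^g+(c-j_g)^T\Gamma_n^{-1}R_\nu$ and $\Omega_n=N^{-1}\sum_\nu\mathbb E\phi_\nu\phi_\nu^T$. By (2) and (20),
$$\sqrt n\big(\hat\theta(\hat w^g)-\theta\big)=N^{-1/2}\sum_\nu\phi_\nu^g+o_p(1).$$
Since $|T_\nu|^{1/2}|\hat a-a|=O_p(N^{-1/2})$, we also have $N^{-1}\sum_\nu|\hat\phi_\nu-\phi_\nu|^2\to_p0$. Independence and bounded fourth moments give $\hat\Omega-\Omega_n\to_p0$.

Let $v_n=\min_\omega\omega^T\Omega_n\omega$, so that $\hat V-v_n\to_p0$. Consider any subsequence on which $\Omega_n\to\Omega$. Lyapunov's theorem gives $N^{-1/2}\sum_\nu\phi_\nu\Rightarrow N(0,\Omega)$. If $\omega_*$ is a minimizer for $\Omega$, its first order condition gives
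$$(\hat\omega-\omega_*)^T\Omega(\hat\omega-\omega_*)\le\hat\omega^T\Omega\hat\omega-\omega_*^T\Omega\omega_*\to_p0.$$
The Gaussian limit lies in the range of $\Omega$. Replacing $\hat\omega$ by $\omega_*$ therefore changes $\sqrt n\,\hat\theta$ by $o_p(1)$. This proves part 1. The index $g=0$ gives part 2.

**Step 4: the oracle inequality.** Take $\tilde a\in\mathcal G$ nearest to $a$. Stability implies $|a_j|\le2^p$, so $|\tilde a-a|\le C/r$. Eight moments give $\|X_t-\bar X_t\|_4\le C/r$. Removing the clipping and replacing $\tilde a$ by $a$ thus changes each normalized block sum by $O(r^{-1/2})$ in $L^2$. It changes the linear part of each loss by $O(r^{-1/2})$ in $L^1$.

Next, $\|\hat w_t^TY_t-\eta_t\|_2\le CL^{-\alpha}$. By lemma 1, covariances between different blocks contribute at most $C\sum_l\gamma_l\min(l/r,1)\le C/r$ to the variance of a normalized segment sum. Put $q_g=N^{-1}\sum_\nu\mathbb E(S_\nu^g)^2$. For $g=(\tilde a,h)$ we obtain
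$$\frac1{NM}\sum_i\mathbb Ef_i(\hat w^g)=q_g-2h^Tj_g+O(r^{-1/2})+o(1).$$
The same calculation applies to deterministic $w$, with $Q_n(w)$ and $J_n(w)$ in place of $q_g$ and $j_g$.

Let $w\in\mathcal D$ satisfy $|J_n(w)-c|\le1/r$, and put $A=Q_n(w)+Cr^{-1/2}+o(1)$. Take expectations in (18) and round $h$ to the grid. This gives
$$\min_g\{q_g+2h^T(c-j_g)\}\le A\qquad\text{for all }h\in[-\sqrt r,\sqrt r]^p.$$
The minimax theorem supplies a probability vector $\omega$ with
$$\sum_g\omega_gq_g+2\sqrt r\,\Big|c-\sum_g\omega_gj_g\Big|\le A.$$
By the triangle inequality and convexity, $\sqrt{v_n}\le\sqrt A+CA/\sqrt r$. Since $Q_n(w)\le C$, part 3 follows. ∎

*Proof of theorem 3.* Fix $d$. Choose $r\ge\max(d,4^p)$ with $Cr^{-1/2}+1/r\le1/d$, where $C$ is the constant in theorem 2 for $\Lambda_0$.

Covariances at lags above $l$ contribute $O(l^{-\alpha})$ to $Q_n(w)$. For $k\ge l+d$, each remaining term of $Q_n(w)$, and each term of $J_n(w)$, is a Lipschitz function of $a$ and some $\mu_{t,k}$. The Lipschitz constant does not depend on $k$. Choose $l$ and then $k$ large. Any two laws in $\mathcal Q_n$ within $1/k$ in (4) then satisfy
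$$\sup_{w\in\mathcal W_{n,d}}\big(|Q_n(w)-Q_n'(w)|+|J_n(w)-J_n'(w)|\big)\le\frac1{2r}.$$

For each center $P'$ of a minimal cover, put into $\mathcal D$ a minimizer of $Q_n'$ subject to $|J_n'(w)-c|\le1/(2r)$, or $w=0$ if this is infeasible. Then $\log|\mathcal D|\le H_n(k)=o(n^\kappa)$. For each $P\in\mathcal Q_n$ with $V_{n,d}<\infty$, some $w\in\mathcal D$ has $|J_n(w)-c|\le1/r$ and $Q_n(w)\le V_{n,d}+1/r$. Theorem 2 yields
$$v_n\le V_{n,d}+1/d+o(1). \tag{21}$$

We may take $v_n$ to be a median of $\hat V$, so that it depends only on the law of the data. Theorem 2 holds along every admissible sequence, and hence uniformly on each $\mathcal P_n(\Lambda)$. Choose increasing integers $n_d$ such that, for $n\ge n_d$, its errors in parts 1 and 2 and the coverage deficit are at most $1/d$ on $\mathcal P_n(d)$. Require also that the $o(1)$ in (21) is at most $1/d$ on $\mathcal Q_n$.

Use the procedure with index $d$ for $n_d\le n<n_{d+1}$. Since $V_{n,d}$ decreases in $d$, (21) gives $\limsup_nv_n\le V$. ∎

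## E Proof of the theorem in section 6

*Proof of theorem 4.* Put $I=n^{-1}\sum_t\sigma_{t-1}^2/\sigma_t^2$. The arithmetic–geometric mean inequality gives $I\ge e^{-2S/n}$. The weights $w_t^Tz_t=X_{t-1}/(I\sigma_t^2)$ have $J_n=1$ and $Q_n=1/I$, so $V\le1$. Part 1 follows from example 2 and theorem 3.

For part 2, pass to a subsequence with $K_n\ge c_0n^\kappa$, where $c_0>0$. Put $b=\lceil b_n/c_0\rceil$ and $K=\lceil n/b\rceil\le K_n$. Then
$$b^{\alpha+1}\le C\sqrt n,\qquad\text{and in particular}\qquad b^2\le C\sqrt n. \tag{22}$$
Extend the sample to $K$ full regimes of length $b$, and let $X_0$ be standard normal. In each regime draw $s$ independently and uniformly from $[0,S]$, and put $\sigma=e^s$. Treating many nuisance parameters as random is a classical device; see [17].

For each $u\in\mathbb R$ and each fixed list of values $s$, we construct an admissible process with coefficient $\rho=u/\sqrt n$. We then compare the resulting mixtures.

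**Step 1: the alternatives.** Put $\gamma=\mathbb E\sigma^2/\mathbb E\sigma^4$ and
$$\chi(s)=e^{-2s}\int_0^s(e^{2x}-\gamma e^{4x})\,dx,\qquad\vartheta=\rho\chi(s).$$
Note that $\chi(0)=\chi(S)=0$. Number the times in a regime $1,\dots,b$. For $e\in\mathbb R^b$, put
$$A_t=\sum_{j=2}^te_je_{j-1},\qquad B_t=\sum_{j=1}^t(e_j^2-1),\qquad v_t=A_{t-1}e_t+(B_t-2)e_{t-1}\quad(t\ge2),$$
and $v_1=0$. With i.i.d. standard normal inputs, define
$$\xi_t=e_t+\vartheta v_t(e),\qquad X_t=\rho X_{t-1}+\sigma\xi_t, \tag{23}$$
running the recursion across regimes. For $u=0$, this is a law in $\mathcal H_n(K_n)$.

The variable $v_t$ is a sum of third degree Hermite monomials of three types:

- $e_te_je_{j-1}$, for $2\le j<t$;
- $(e_j^2-1)e_{t-1}$, for $j\le t$ and $j\ne t-1$;
- $e_{t-1}^3-3e_{t-1}$.

Each monomial determines $t$. So the $v_t$ are centered, mutually orthogonal, and orthogonal to every $e_j$. Hence the $\xi_t$ are centered and exactly uncorrelated, with variance at least one.

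Their $L^m$ norms are bounded, because $\|v_t\|_m\le C\sqrt b$. Resampling $e_{t-j}$ changes $\xi_t$ by at most $C/\sqrt n$ in $L^m$ for $2\le j<b$, and not at all for $j\ge b$. These changes sum to at most $Cb/\sqrt n\le C'b^{-\alpha}$, by (22). So all processes (23) lie in a single class $\mathcal P_n(\Lambda)$, with $\Lambda$ depending on $u$ but not on $n$ or the values $s$. An honest interval therefore has asymptotic coverage at least $1-\tau$ under their mixture $\bar P_{n,u}$.

We will need one identity. Writing $\partial_t=\partial/\partial e_t$,
$$e_tv_t-\partial_tv_t=A_{t-1}(e_t^2-1)+(B_t-4)e_te_{t-1}=A_t(B_t-4)-A_{t-1}(B_{t-1}-4).$$
Summing over $t$ gives
$$\sum_t(e_tv_t-\partial_tv_t)=A_b(B_b-4). \tag{24}$$

**Step 2: the density of one regime.** Let $R$ be a positive power of $n$ with $R^{16}=o(b)$, and put $\delta=R^4\sqrt{b/n}$. Define
$$\mathcal E_k=\{y\in\mathbb R^b:\ |y_t|\le kR,\ |A_t(y)|\le kR\sqrt b,\ |B_t(y)|\le kR\sqrt b\ \text{ for all }t\}.$$
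Markov's inequality with high moments shows that $\mathcal E_1^c$ has negligible Gaussian measure.

Let $k\le5$ and let $n$ be large. Moving each coordinate of a point of $\mathcal E_k$ by at most $\delta$ changes $A_t$ and $B_t$ by $O(bR\delta)=o(R\sqrt b)$. The new point thus lies in $\mathcal E_{k+1}$. On $\mathcal E_5$ we have $|\vartheta v_t|\le\delta$ and $|\vartheta\partial_tv_t|\le\delta$.

Condition on the observation preceding the regime, and suppose its absolute value is at most $R$. Put $y_t=X_t/\sigma$, so that $\xi_t=y_t-\rho y_{t-1}$. If $e\in\mathcal E_1$, then $y\in\mathcal E_3$.

Conversely, let $y\in\mathcal E_3$, so that $\xi\in\mathcal E_4$. The map $e\mapsto\xi-\vartheta v(e)$ sends the cube of radius $\delta$ around $\xi$ into itself. Brouwer's theorem gives a solution $e\in\mathcal E_5$ of (23). It is unique in $\mathcal E_5$: given the earlier coordinates, $\xi_t$ is strictly increasing in $e_t\in[-5R,5R]$.

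Let $\varphi$ be the standard normal density on $\mathbb R^b$. Apart from negligible mass, $y$ therefore has density $\varphi(e)/\prod_t(1+\vartheta\partial_tv_t(e))$ on $\mathcal E_3$. By (24), the logarithm of its ratio to $\varphi(y)$ is
$$\rho A_b(y)+\vartheta A_b(e)(B_b(e)-4)+O(b\delta^2+R^2/\sqrt n).$$
Replacing $e$ by $y$ costs $O(R^6b^2/n)$. The squares of the leading terms are $O(R^4b^2/n)$. By (22), the density ratio on $\mathcal E_3$ is
$$1+\rho A_b(y)\{1+\chi(s)(B_b(y)-4)\}+O(R^8/\sqrt n), \tag{25}$$
uniformly in $s$ and in the conditioning value. The absolute value of this polynomial has negligible Gaussian integral over $\mathcal E_3^c$. Thus (25) describes the whole conditional law, up to a negligible error in total variation.

**Step 3: averaging over the scale.** Let $p_s(X)=\sigma^{-b}\varphi(X/\sigma)$. Then $\partial_sp_s=B_b(y)p_s$ and $A_b(y)=\sigma^{-2}A_b(X)$. Integration by parts, with $\chi(0)=\chi(S)=0$, gives
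$$\int_0^S\sigma^{-2}\chi\,(B_b(y)-4)\,p_s\,ds=\int_0^S\sigma^2\chi\,\partial_s(\sigma^{-4}p_s)\,ds=-\int_0^S(\sigma^{-2}-\gamma)p_s\,ds .$$
Integrate (25) against $p_s$. The terms containing $\sigma^{-2}$ cancel. Let $X^{[i]}$ denote the observations in regime $i$. Its conditional likelihood ratio between the two mixtures is therefore
$$1+\frac{u\gamma}{\sqrt n}A_b(X^{[i]})+r_i+r_i'. \tag{26}$$
When the preceding observation is at most $R$ in absolute value, $|r_i|\le CR^8/\sqrt n$, and $|r_i'|$ has negligible conditional mean under $\bar P_{n,0}$. On that event $r_i$ also has negligible conditional mean, because both laws have mass one and $A_b$ is centered.

These events hold for all $i$ with probability tending to one. Martingale orthogonality and $KR^{16}/n\to0$ show that $\sum_ir_i$, $\sum_ir_i^2$ and $\sum_i|r_i'|$ are all $o_p(1)$.

Under $\bar P_{n,0}$, the variables $A_b(X^{[i]})$ are i.i.d. and centered, with variance $(b-1)\mathbb E\sigma^4$ and fourth moment $O(b^2)$. Taking logarithms in (26) and summing gives
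$$\log\frac{d\bar P_{n,u}}{d\bar P_{n,0}}=uG_n-\frac{u^2}{2v}+o_p(1),\qquad G_n=\frac\gamma{\sqrt n}\sum_iA_b(X^{[i]})\Rightarrow N(0,1/v),$$
where
$$v=\frac1{\gamma^2\mathbb E\sigma^4}=\frac{\mathbb E\sigma^4}{(\mathbb E\sigma^2)^2}=S\coth S .$$
An interval with length at most $\ell$ on $\mathcal H_n(K_n)$ has the same property under $\bar P_{n,0}$. Lemma 3 now gives $\ell\ge2q_\tau\sqrt{S\coth S}$. ∎
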